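\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title[R-Tipping under a Modulus of Continuity]{An Exact Criterion for Scalar R-Tipping under a Concave Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the scalar ODE $\dot x=f(x+\lambda(t))$, where $f$ is $C^2$ and has a hyperbolic attracting rest point with hyperbolic basin boundary. We determine exactly for which concave moduli of continuity $\omega$ some forcing with $|\lambda(t)-\lambda(s)|\le\omega(|t-s|)$ induces tipping. The forcing need not be monotone, differentiable or of finite arclength. The criterion is that an explicit Volterra equation, posed on the tree of superlevel intervals of $|f|$, have a finite solution on one side of the basin. For a one-sided basin, a strictly concave, differentiable, sublinear modulus, and a field $|f|$ with finitely many critical points and distinct local minimum values, the tipping forcing at the threshold is unique up to translations. It is not bang-bang: it holds the co-moving state at rest for an explicit positive time at each local minimum of $|f|$ on the way out. For $f(x)=x^2-1$ we identify the least H\"older-$\frac12$ constant of a tipping forcing, which is approximately $1.94$.
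\end{abstract}

\maketitle

Rate-induced tipping is usually studied by choosing a forcing profile and varying its rate \cite{AWVC,APW,WXA}. Zhang \cite{Z} asked instead what all tipping forcings of $\dot x=f(x+\lambda(t))$ have in common, and found the least top speed $m_c(L)$ at which a Lipschitz forcing of arclength $L$ can tip. Top speed describes a forcing over very short times, and arclength describes it over very long times. We ask about all the time scales in between. \emph{If the forcing moves by at most $\omega(h)$ in every time window of length $h$, can it induce tipping?}

We answer this for every concave modulus $\omega$ and every $C^2$ scalar field whose attractor and basin boundary are hyperbolic (Theorems \ref{thm:main} and \ref{thm:general}). The choice $\omega(h)=\min\{Mh,L\}$ returns the threshold of \cite{Z}, now with the range of $\lambda$ in place of its arclength. Other choices, such as H\"older moduli, detect features of $f$ that $m_c$ does not. Under nondegeneracy assumptions on $f$ and $\omega$ we show that the optimal forcing is unique and describe it (Theorem \ref{thm:unique}). When $|f|$ has one hump, the criterion reduces to a single initial value problem (Theorem \ref{thm:hump}).

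The closest earlier work is \cite{Z}. An asymptotic trade-off between the size and duration of an overshoot near a fold appears in \cite{RKS}. For quadratic equations, continuous transitions are studied in \cite{LNOR}, and controls that prevent tipping in \cite{BL}. Optimization under a concave modulus is classical for \emph{linear} functionals. The Korneichuk--Stechkin lemma and Korneichuk's $\Sigma$-rearrangements \cite{K} pair the two ends of each superlevel interval of a fixed function. Bagdasarov \cite{B1,B2} treats kernels with several sign changes and gives applications to control; see also \cite{Ze}. We borrow the pairing idea from that theory. In our nonlinear problem the intervals lie in state space, and the times spent in them are the unknowns.

After two examples, we treat a one-sided basin and then the general scalar case.

\section{Introductory Examples}

Suppose that $a$ is an attracting rest point of $f$ with basin $(-\infty,\beta)$. For $L>\beta-a$, the threshold speed of \cite{Z} is the number $M=m_c(L)>\max_{[a,\beta]}|f|$ that solves
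\begin{equation}\label{eq:mc}
\int_a^\beta \frac{M}{M+f(y)}\,dy=L .
\end{equation}
It is attained by a linear ramp of slope $M$ and height $L$. In both examples we measure a forcing instead by its H\"older constant
\[
[\lambda]=\sup_{s<t}\frac{|\lambda(t)-\lambda(s)|}{\sqrt{t-s}} .
\]

\subsection{Quadratic Prototype}

\begin{example}\label{ex:quad}
Let $f(x)=x^2-1$. A linear ramp has $[\lambda]=\sqrt{ML}$. Minimizing this numerically subject to \eqref{eq:mc} shows that a linear ramp needs a constant of about $2.45$ to tip. That value is not a safe threshold. Proposition \ref{prop:quad} shows that the true threshold is $4\sqrt{2\nu}$, where $\nu$ is the least positive root of
\begin{equation}\label{eq:weber}
D_\nu(-2\sqrt\nu)=\sqrt\nu\,D_{\nu-1}(-2\sqrt\nu)
\end{equation}
and $D_\nu$ is the parabolic cylinder function. Numerically, $\nu\approx0.1176$ and the threshold is about $1.94$.
\end{example}

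\subsection{Corrugated Prototype}

\begin{example}\label{ex:corr}
For $0<\epsilon\le1$ and an integer $N\ge1$, let
\[
-f(y)=\begin{cases}
\epsilon+\sin^4(\pi Ny)&\text{if }y\in[0,1],\\
\epsilon\bigl(1-\operatorname{dist}(y,[0,1])^3\bigr)&\text{otherwise.}
\end{cases}
\]
This field is $C^2$, with $a=-1$ and $\beta=2$. By \eqref{eq:mc}, the function $m_c$ does not depend on $N$.

Write $y=x+\lambda$. If $N=1$, then $-f\ge\frac14$ on $[\frac14,\frac34]$. Carrying $y$ through this interval in time $h$ requires $[\lambda]\sqrt h\ge\frac12+\frac h4$. Hence every tipping forcing has $[\lambda]\ge1/\sqrt2$.

For general $N$, prescribe $y$ as follows and put $\dot\lambda=\dot y-f(y)$. Move through $[-1,0]$ and $[1,2]$ at speed $\epsilon$. Cross each of the $N$ humps at speed $1$, and rest for time $1/(\epsilon N)$ between consecutive humps. Then $0\le\dot\lambda\le3$ on the humps, $0\le\dot\lambda\le2\epsilon$ elsewhere, and the total rise is at most $8$. A window of length $h$ meets at most $1+\epsilon Nh$ hump crossings, so the rise of $\lambda$ over it is at most
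\[
\min\{3h,\ 3/N+5\epsilon h,\ 8\}\le\bigl(3/\sqrt N+\sqrt{40\epsilon}\,\bigr)\sqrt h .
\]
Thus two fields with the same function $m_c$ can have H\"older thresholds whose ratio is arbitrarily large.
\end{example}

The rests keep the fast phases from falling in a common short window. An exact criterion must therefore record how the humps of $|f|$ are separated from one another.

\section{Co-Moving Coordinates for Continuous Forcing}

Put $g=-f$. For continuous $\lambda$, a function $x$ solves $\dot x=f(x+\lambda(t))$ if and only if $y=x+\lambda$ is continuous and
\begin{equation}\label{eq:comoving}
\lambda(t_1)-\lambda(t_0)=y(t_1)-y(t_0)+\int_{t_0}^{t_1}g(y(t))\,dt\qquad\text{for all }t_0<t_1 .
\end{equation}
We call $y$ a \textbf{trajectory} of $\lambda$. Conversely, every continuous path $y$ is a trajectory of a forcing, which \eqref{eq:comoving} determines up to an additive constant.

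Suppose that $y$ spends time $h$ crossing an interval on which $g>c$. By \eqref{eq:comoving}, the rise of $\lambda$ is the sum of the length of the interval, the amount $ch$, and the integral of $g(y)-c$. The last term is determined by the times spent in the smaller intervals where $g$ exceeds higher levels. So lower bounds on crossing times pass downward from the peaks of $g$. We will see that these bounds are the only obstruction to tipping.

\section{Formal Setting}

\subsection{Tipping Induced by Continuous Forcing}

Throughout, $f:\mathbb R\to\mathbb R$ is $C^2$, $f(a)=0$ and $f'(a)<0$. The basin of $a$ is $D=(\alpha,\beta)\ne\mathbb R$, and $f'>0$ at each finite endpoint of $D$.

\begin{definition}
A continuous $\lambda:\mathbb R\to\mathbb R$ \textbf{induces tipping} if it has a maximal trajectory $y$ with $\lim_{t\to-\infty}y(t)=a$ that either converges to a point of $\partial D$ as $t\to\infty$ or eventually stays outside $\overline D$.
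\end{definition}

For the forcings considered in \cite{Z}, this agrees with the definition given there.

\begin{definition}
A \textbf{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. It is \textbf{sublinear} if $\omega(t)/t\to0$ as $t\to\infty$. A function $\lambda$ \textbf{has modulus} $\omega$ if $|\lambda(t)-\lambda(s)|\le\omega(|t-s|)$ for all $s,t$. We say that $\omega$ \textbf{permits tipping} if some forcing with modulus $\omega$ induces tipping.
\end{definition}

For $c>0$ and $A\in[0,\infty]$ define
\[
e_c(t)=\omega(t)-ct,\qquad \Theta_c(A)=\min\{t\ge0: e_c(t)\ge A\},
\]
with $\min\emptyset=\infty$. Thus $\Theta_c(A)$ is the least time in which the forcing can gain a distance $A$ on a drift of speed $c$.

\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item[(a)] $\Theta_c$ is nondecreasing, and $A_n\uparrow A$ implies $\Theta_c(A_n)\uparrow\Theta_c(A)$.
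\item[(b)] If $t=\Theta_c(A)<\infty$, then $e_c(t)=A$ and $e_c$ is strictly increasing on $[0,t]$.
\item[(c)] $\Theta_c(A+B)\ge\Theta_c(A)+\Theta_c(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold because $e_c$ is continuous and concave with $e_c(0)=0$. For (c), we may assume $0<t=\Theta_c(A+B)<\infty$. Concavity gives $e_c(tA/(A+B))\ge A$ and $e_c(tB/(A+B))\ge B$, and the two arguments add up to $t$.
\end{proof}

\subsection{Barriers and the Crossing Time Equation}\label{sec:barriers}

Assume $\beta<\infty$. Then $g>0$ on $(a,\beta)$. Put $R=\beta-a$ and $\mu=\max_{[a,\beta]}g$.

A \textbf{barrier} with \textbf{base} $c>0$ is a connected component $J$ of $\{y\in(a,\beta):g(y)>c\}$. The base $c(J)$ is the value of $g$ at both ends of $J$. Any two barriers are nested or disjoint, so the barriers form a tree, commonly called the merge tree of $g$. By hyperbolicity there is $c_1>0$ such that for $0<c\le c_1$ exactly one barrier $J_c$ has base $c$. Its endpoints extend to $C^1$ functions of $c\in[0,c_1]$ with nonzero derivatives, and $J_c\uparrow(a,\beta)$ as $c\downarrow0$.

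For a function $S$ from barriers to $[0,\infty]$, Borel as a function of the endpoints, put
\[
E_S(J)=|J|+\int_{c(J)}^{\mu}\ \sum_{K\subset J,\ c(K)=s}S(K)\,ds .
\]
Indexing each barrier by the first rational it contains, in a fixed enumeration, writes the integrand as a countable sum of Borel functions of $(J,s)$. So $E_S$ is well defined and Borel. The \textbf{crossing time equation} is
\begin{equation}\label{eq:volterra}
T(J)=\Theta_{c(J)}\bigl(E_T(J)\bigr).
\end{equation}
It is of Volterra type, since $T(J)$ is computed from the values of $T$ at higher levels.

Set $T_0=0$ and $T_{n+1}(J)=\Theta_{c(J)}(E_{T_n}(J))$. These functions are Borel, because $\Theta$ is jointly lower semicontinuous, and they increase with $n$. By Lemma \ref{lem:theta}(a) and monotone convergence, their limit solves \eqref{eq:volterra}. From now on $T$ denotes this least solution, which may take the value $\infty$, and $E=E_T$.

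Call a finite Borel function $S\ge0$ a \textbf{supersolution} if $e_{c(J)}(S(J))\ge E_S(J)$ for every $J$. Induction on $n$ shows that $T\le S$ for every supersolution $S$.

If $K\subset J$ are barriers and $K_r$ is the barrier with base $r$ containing $K$, then the definition of $E$ gives
\begin{equation}\label{eq:chain}
E(J)\ge E(K)+|J|-|K|+\int_{c(J)}^{c(K)}T(K_r)\,dr .
\end{equation}

\begin{lemma}\label{lem:super}
Suppose $T$ is finite on every barrier. If $K^1,\dots,K^m$ are distinct barriers with a common base, all contained in a barrier $J$, then $\sum_iT(K^i)\le T(J)$.
\end{lemma}

\begin{proof}
Let $c$ be the common base. First let $m=1$, write $K=K^1$, and put $t_*=\inf_{0<r\le c}T(K_r)$. Given $\epsilon>0$, choose $s$ with $t=T(K_s)\le t_*+\epsilon$. By \eqref{eq:chain},
\[
e_c(t)=E(K_s)-(c-s)t\ge E(K)+\int_s^c\bigl(T(K_r)-t\bigr)\,dr\ge E(K)-\mu\epsilon .
\]
Hence $e_c(t_*)\ge E(K)$, and $T(K)\le t_*\le T(J)$.

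Now let $m\ge2$, order the $K^i$ from left to right, and argue by induction. Let $c_0$ be the minimum of $g$ on $[\sup K^1,\inf K^m]$, so that $c(J)<c_0\le c$. Let $P^1,\dots,P^l$ be the barriers with base $c_0$ that contain some $K^i$. Since $K^1$ and $K^m$ lie in different ones, the inductive hypothesis gives $\sum T(K^i)\le\sum T(P^j)$.

For $c(J)\le s<c_0$, all the $P^j$ lie in one barrier $H_s\subset J$ with base $s$, and $e_s(T(H_s))=E(H_s)\ge\sum E(P^j)$. As $s\uparrow c_0$, the numbers $T(H_s)$ decrease to some $t\le T(J)$ with $e_{c_0}(t)\ge\sum E(P^j)$. Lemma \ref{lem:theta}(c) gives $t\ge\sum T(P^j)$.
\end{proof}

\section{One-Sided Basin Version}

In this section $D=(-\infty,\beta)$. We do not assume that the forcing is monotone.

\subsection{The Criterion}

A \textbf{crossing} of a barrier $J=(p,q)$ by a trajectory $y$ is a time interval $I=[t_0,t_1]$ with $y(t_0)=p$, $y(t_1)=q$ and $y(t)\in J$ in between. A trajectory that goes from $p$ to $q$ in any manner contains a crossing.

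\begin{problem}\label{prob}
Given a barrier $J$, minimize the length of a crossing of $J$ over all trajectories of all forcings with modulus $\omega$.
\end{problem}

We show that $T(J)$ is a lower bound for Problem \ref{prob}. We then show that, when $T$ is finite, one forcing attains this bound for all barriers at once.

\begin{lemma}\label{lem:lower}
Suppose $\lambda$ is continuous and $\lambda(t)-\lambda(s)\le\omega(t-s)$ for all $s<t$. Then every crossing of a barrier $J$ by a trajectory of $\lambda$ has length at least $T(J)$.
\end{lemma}

\begin{proof}
Let $I=[t_0,t_1]$ be a crossing of $J$, and let $c=c(J)$. Applying the layer cake formula to $g(y)-c$ in \eqref{eq:comoving} gives
\begin{equation}\label{eq:layer}
\lambda(t_1)-\lambda(t_0)-c|I|=|J|+\int_c^\mu\sum_{K\subset J,\ c(K)=s}\bigl|\{t\in I:y(t)\in K\}\bigr|\,ds .
\end{equation}
Suppose that every crossing of every barrier $K$ has length at least $T_n(K)$, as is the case for $n=0$. Each $K\subset J$ is crossed during $I$, so the right side of \eqref{eq:layer} is at least $E_{T_n}(J)$. The left side is at most $e_c(|I|)$. Hence $|I|\ge T_{n+1}(J)$, and the lemma follows by induction.
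\end{proof}

This proof uses the modulus only on crossings. For the converse we must respect it on all windows, including those that begin on one hump and end on another. The next lemma takes care of them. Call a function on an interval of length $t\ge0$ \textbf{saturated} if it is nondecreasing, has modulus $\omega$, and rises by exactly $\omega(t)$.

\begin{lemma}\label{lem:glue}
Join saturated functions of durations $t_1$ and $t_2$ by a linear piece of duration $\theta>0$ and rise $\omega(t_1+\theta+t_2)-\omega(t_1)-\omega(t_2)$. If this rise is nonnegative, the resulting function is saturated.
\end{lemma}

\begin{proof}
Only the modulus needs checking. By concavity,
\[
F(h_1,h_2)=\omega(h_1+\theta+h_2)-\omega(h_1)-\omega(h_2)
\]
is nonincreasing in each variable. Consider a window that meets the three pieces in lengths $h_1$, $\theta'$ and $h_2$. The rise over it is at most
\[
\omega(h_1)+\omega(h_2)+\frac{\theta'}{\theta}F(h_1,h_2).
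\]
If $\theta'=\theta$, this equals $\omega(h_1+\theta+h_2)$. Otherwise one of the $h_i$ vanishes, say $h_2$. The bound is then
\[
\Bigl(1-\frac{\theta'}\theta\Bigr)\omega(h_1)+\frac{\theta'}\theta\,\omega(h_1+\theta)\le\omega(h_1+\theta').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:build}
Suppose $T$ is finite on every barrier. Then some nondecreasing forcing with modulus $\omega$ has a nondecreasing trajectory $y$ with $y(-\infty)=a$ and $y(\infty)=\beta$ that spends time exactly $T(J)$ in every barrier $J$.
\end{lemma}

\begin{proof}
We solve the problem for a step function below $g$ and pass to the limit.

By Sard's theorem, for almost every $\delta\in(0,c_1)$ all positive multiples of $\delta$ are regular values of $g$. Fix such a $\delta$. Call a barrier a \emph{grid barrier} if its base is a multiple of $\delta$. There are finitely many, and those with a common base have disjoint closures. Let $g_\delta(y)$ be the largest multiple of $\delta$ strictly below $g(y)$.

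A \emph{passage} over $[p,q]$ is a pair $(y,\lambda)$ on a compact time interval such that $y$ increases strictly from $p$ to $q$, $\lambda$ is saturated, and \eqref{eq:comoving} holds with $g_\delta$ in place of $g$. We allow the trivial passage, of duration zero, over a point. We claim that each grid barrier $J$ has a passage over $\overline J$ of duration
\begin{equation}\label{eq:discrete}
t_J=\Theta_{c(J)}\bigl(E^\delta(J)\bigr)\le T(J),\qquad\text{where }E^\delta(J)=|J|+\delta\sum_{\text{grid }K\subsetneq J}t_K ,
\end{equation}
and that this passage spends time $t_K$ in each grid barrier $K\subset J$.

We use downward induction on $c=c(J)$. By the inductive hypothesis and Lemma \ref{lem:super}, each grid level $r>c$ satisfies
\[
\delta\sum_{K\subset J,\ c(K)=r}t_K\le\int_{r-\delta}^{r}\ \sum_{K\subset J,\ c(K)=s}T(K)\,ds .
\]
Thus $E^\delta(J)\le E(J)$, which gives the inequality in \eqref{eq:discrete}.

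Let $K^1,\dots,K^m$, with $m\ge0$, be the barriers in $J$ with base $c+\delta$, from left to right. They leave $m+1$ gaps in $J$, of lengths $\ell_1,\dots,\ell_{m+1}>0$, on which $g_\delta=c$. For $i\le m$ put
\[
B_i=e_c(t_{K^i})=E^\delta(K^i)+\delta\,t_{K^i}.
\]
Since $e_{c+\delta}$ is strictly increasing on $[0,t_{K^i}]$, so is $e_c$, and therefore $t_{K^i}=\Theta_c(B_i)$. Put $B_{m+1}=0$, corresponding to the trivial passage at the right end of $J$. Let $A_i=\sum_{j\le i}(\ell_j+B_j)$. Then $A_0=0$ and $A_{m+1}=E^\delta(J)$, so every $\Theta_c(A_i)$ is finite.

Start with the trivial passage at the left end of $J$. Suppose we have a passage of duration $t_1=\Theta_c(A_{i-1})$ up to the start of the $i$th gap. The passage following that gap has duration $t_2=\Theta_c(B_i)$. By Lemma \ref{lem:theta}(c),
\[
\theta=\Theta_c(A_i)-t_1-t_2\ge\Theta_c(\ell_i)>0 .
\]
Let $y$ cross the gap at constant speed in time $\theta$. Then $\lambda$ is linear there, with rise $\ell_i+c\theta$. By Lemma \ref{lem:theta}(b), this rise equals $\omega(t_1+\theta+t_2)-\omega(t_1)-\omega(t_2)$. Lemma \ref{lem:glue} shows that the joined pair is a passage, of duration $\Theta_c(A_i)$. After $m+1$ steps the claim follows.

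Fix $y_0\in J_{c_1}$. Let $(y_\delta,\lambda_\delta)$ be the passage over $\overline{J_\delta}$, translated so that $y_\delta(0)=y_0$ and $\lambda_\delta(0)=0$, and extended by constants to $\mathbb R$. Both functions are nondecreasing and have modulus $\omega$, since the increments of $y_\delta$ are at most those of $\lambda_\delta$. We have $|g-g_\delta|\le\delta$, and $g=\delta$ at the ends of $J_\delta$. So the pair satisfies \eqref{eq:comoving} on $\mathbb R$ with error at most $\delta(t_1-t_0)$. By the Arzel\`a--Ascoli theorem, along some sequence $\delta\to0$ the pairs converge locally uniformly to a pair $(y,\lambda)$ that satisfies \eqref{eq:comoving} exactly.

Let $J$ be any barrier, and let $Q$ be an open interval with $\overline Q\subset J$. For small $\delta$ there is a grid barrier $K$ with $Q\subset K\subset J$. So $y_\delta$ spends time at most $t_K\le T(K)\le T(J)$ in $Q$. By Fatou's lemma the same bound holds for $y$. Letting $Q\uparrow J$, we find that $y$ spends time at most $T(J)$ in $J$.

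Now $y$ is nondecreasing, takes values in $[a,\beta]$, passes through $y_0$, and spends finite time in each $J_c$. Its limits are therefore $a$ and $\beta$. Lemma \ref{lem:lower} shows that the time spent in each $J$ is exactly $T(J)$.
\end{proof}

\begin{theorem}[One-Sided Basin Version]\label{thm:main}
Let $f$ be $C^2$, with a hyperbolic attracting rest point $a$ whose basin is $(-\infty,\beta)$, where $\beta$ is a hyperbolic rest point. Let $\omega$ be a concave modulus, and let $T$ be the least solution of \eqref{eq:volterra}. Then $\omega$ permits tipping if and only if $T(J)<\infty$ for every barrier $J$. More precisely:
\begin{enumerate}
\item[(a)] If $T(J)=\infty$ for some $J=(p,q)$, then no trajectory of any forcing with modulus $\omega$ goes from $p$ to $q$.
\item[(b)] If $T$ is finite, then some nondecreasing forcing with modulus $\omega$ induces tipping and solves Problem \ref{prob} for every $J$, with optimal value $T(J)$.
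\item[(c)] If $\omega$ is sublinear, there is a number $C_*(\omega)\in(0,\infty)$ such that $C\omega$ permits tipping if and only if $C\ge C_*(\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Lemmas \ref{lem:lower} and \ref{lem:build}. They imply the criterion, since a tipping trajectory crosses every barrier.

For (c), let $C_*$ be the infimum of those $C$ for which $C\omega$ permits tipping. Concavity and monotonicity give $\omega(1)\min\{t,1\}\le\omega(t)\le\omega(1)(1+t)$. A linear ramp of slope $\mu+1$, stopped when $y=\beta$, therefore has modulus $C\omega$ for large $C$. So $C_*<\infty$. Crossing a fixed barrier $J$ in time $t$ requires $|J|+c(J)t\le C\omega(1)(1+t)$. So $C_*>0$.

Finally let $C_n\downarrow C_*$ with $C_n>C_*$, and let $T^{(n)}$ be the least solution for $C_n\omega$. These functions increase with $n$. At each $J$ they are bounded, because $c(J)T^{(n)}(J)\le C_1\omega(T^{(n)}(J))$ and $\omega$ is sublinear. By monotone convergence their limit is a supersolution for $C_*\omega$. Hence $C_*\omega$ permits tipping.
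\end{proof}

\begin{remark}
If $\omega$ is bounded, the ramp in (b) has finite limits. If not, the ramp may be unbounded, but restricting to asymptotically constant forcings does not change the infimum $C_*$. To see this, keep $y$ on $[-n,n]$ and join it linearly to $a$ and to $\beta$ in unit time. The new forcing is constant outside $[-n-1,n+1]$. Its speed on the two added intervals tends to zero uniformly as $n\to\infty$, so it has modulus $(1+o(1))\omega$.
\end{remark}

\begin{example}
Let $\omega(t)=\min\{Mt,L\}$ with $M>\mu$, and put $S(J)=\int_J(M-g)^{-1}dy$. Fubini's theorem gives $(M-c(J))S(J)=E_S(J)$. So $S$ is a supersolution if
\[
\int_a^\beta\frac{M}{M-g(y)}\,dy\le L .
\]
Conversely, suppose $T$ is finite. Then $T\le L/M$ by Lemma \ref{lem:theta}(b). Also $T\ge S$, because the trajectory in Theorem \ref{thm:main}(b) satisfies $\dot y\le M-g(y)$. So the displayed inequality is necessary too. We recover the threshold \eqref{eq:mc}, with $L$ now a bound on $\sup\lambda-\inf\lambda$ rather than on arclength.
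\end{example}

\subsection{The Optimal Ramp at the Threshold}

Call a local minimum point of $g$ in $(a,\beta)$ a \textbf{valley}. Suppose that $g$ has finitely many critical points in $(a,\beta)$. Then each valley is the common endpoint of two barriers. For all but finitely many $y\in(a,\beta)$, the number $g(y)$ is a regular value of $g|_{(a,\beta)}$, and $y$ is then an endpoint of exactly one barrier $J[y]$.

\begin{theorem}[Uniqueness and Shape of the Optimal Ramp]\label{thm:unique}
In the setting of Theorem \ref{thm:main}, assume that $g$ has finitely many critical points in $(a,\beta)$ and takes distinct values at distinct valleys. Assume that $\omega$ is sublinear, strictly concave and $C^1$ on $(0,\infty)$, and that it is scaled so that $C_*(\omega)=1$. Then, up to time translation and an additive constant, exactly one forcing with modulus $\omega$ induces tipping. Its trajectory is nondecreasing, stays in $(a,\beta)$ for all time, and moves as follows.
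\begin{enumerate}
\item[(a)] Whenever $g(y)$ is a regular value,
\[
\dot\lambda=\omega'\bigl(T(J[y])\bigr),\qquad \dot y=\dot\lambda-g(y)>0 .
\]
\item[(b)] At a valley $v$ between barriers $K^1$ and $K^2$, the trajectory rests for the time
\[
\theta_v=\Theta_{g(v)}\bigl(E(K^1)+E(K^2)\bigr)-T(K^1)-T(K^2)>0,
\]
during which $\dot\lambda=g(v)$. It rests nowhere else.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $T$ is finite and a tipping forcing exists. Steps 1--3 show that \eqref{eq:volterra} leaves no slack at the threshold. Steps 4--6 use this to determine the trajectory.

\emph{Step 1: the roots in \eqref{eq:volterra} are transversal.} Let $k$ be a Lipschitz constant for $g$ on $[a,\beta]$, and put $\gamma(t)=\omega'(t)-\omega'(t+1/k)>0$. We claim that
\begin{equation}\label{eq:transversal}
\omega'(T(J))\ge c(J)+\tfrac12\gamma(T(J))\qquad\text{for every }J.
\end{equation}
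Write $t=T(J)$, $\gamma=\gamma(t)$ and $c'=c(J)-\gamma/2$. We must show that $\omega'(t)\ge c'+\gamma$. This is clear if $c'\le0$. Otherwise let $J'\supset J$ have base $c'$, and let $t'=T(J')\ge t$.

If $t'\ge t+1/k$, then $\omega'(t)-\gamma\ge\omega'(t')\ge c'$ by Lemma \ref{lem:theta}(b). If $t'<t+1/k$, then concavity, \eqref{eq:chain} and Lemma \ref{lem:super} give
\[
(\omega'(t)-c')(t'-t)\ge e_{c'}(t')-e_{c'}(t)\ge|J'|-|J|\ge\frac{2(c(J)-c')}{k}=\frac\gamma k .
\]
The claim follows in this case too.

\emph{Step 2: $T$ is unbounded.} Suppose $T\le\bar t$. By strict concavity there is $\rho>0$ with $\gamma\ge4\rho$ on $(0,\bar t\,]$. The function $\min\{\omega',\mu+2\rho\}$ is uniformly continuous on $(0,\bar t+1]$. So by \eqref{eq:transversal} there is $\eta\in(0,1]$ such that $\omega'\ge c(J)+\rho$ on $[T(J),T(J)+\eta]$ for every $J$.

Let $n$ bound the number of barriers with a common base, and put
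\[
S(J)=T(J)+\eta\exp(-2nc(J)/\rho).
\]
For $c=c(J)$ we have
\begin{align*}
e_c(S(J))-e_c(T(J))&\ge\rho\eta\exp(-2nc/\rho),\\
E_S(J)-E(J)&\le\tfrac12\rho\eta\exp(-2nc/\rho).
\end{align*}
Thus $e_c(S(J))-E_S(J)$ is bounded below by a positive constant. Since $S$ is bounded, it is a supersolution for $(1-\epsilon)\omega$ when $\epsilon$ is small. This contradicts $C_*(\omega)=1$.

\emph{Step 3: the slack vanishes at low levels.} We claim that
\begin{equation}\label{eq:slack}
e_c(t)\le E(J_c)+R-|J_c|\qquad\text{for }0<c\le c_1\text{ and }t\ge0 .
\end{equation}
Suppose this fails for some $c$ and $t$. Let $S=T$ on barriers with base at least $c$, and let $S(J_s)=t$ for $s<c$. For $s<c$,
\[
E_S(J_s)=E(J_c)+|J_s|-|J_c|+(c-s)t\le e_c(t)+(c-s)t=e_s(t).
\]
So $S$ is a supersolution, and $T(J_s)\le t$ for all $s<c$. By Lemma \ref{lem:super}, $T$ is bounded, contrary to Step 2.

\emph{Step 4: every tipping forcing is optimal on every barrier.} Let $\lambda$ have modulus $\omega$ and induce tipping, with trajectory $y$. There is an open time interval $W$, possibly unbounded, on which $a<y<\beta$ and at whose left and right ends $y$ tends to $a$ and $\beta$. Let $\tau(B)=|\{t\in W:y(t)\in B\}|$ be the occupation measure.

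Fix $t_0\in W$. For small $c$, let $I_c$ be the closure of the component of $\{t\in W:y(t)\in J_c\}$ that contains $t_0$. On $W$, the trajectory is bounded away from $\beta$ before $t_0$ and away from $a$ after $t_0$. So $I_c$ is a crossing of $J_c$ for small $c$, and $I_c\uparrow W$ as $c\downarrow0$. By \eqref{eq:layer} and \eqref{eq:slack},
\[
\int_c^\mu\sum_{c(K)=s}\Bigl(\bigl|\{t\in I_c:y(t)\in K\}\bigr|-T(K)\Bigr)\,ds\le R-|J_c| .
\]
The summands are nonnegative by Lemma \ref{lem:lower}, and they increase as $c\downarrow0$. The right side tends to zero. Hence, for almost every $s$, all barriers $K$ with base $s$ satisfy $\tau(K)=T(K)$. Any compact subinterval of a barrier $J$ lies in such a $K\subset J$. With Lemmas \ref{lem:super} and \ref{lem:lower}, this gives
\begin{equation}\label{eq:occupation}
\tau(J)=T(J)\qquad\text{for every barrier }J .
\end{equation}

The open set $\{t\in W:y(t)\in J\}$ contains the interior of a crossing, which already has length at least $T(J)$. By \eqref{eq:occupation} the set is that one interval. By \eqref{eq:layer}, $\lambda$ rises over it by $c(J)T(J)+E(J)=\omega(T(J))$.

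It follows that $y$ is nondecreasing on $W$. Indeed, endpoints of barriers are dense in $(a,\beta)$. Any decrease would make $y$ pass through such an endpoint upward, downward and upward again, and so visit the corresponding barrier during two separate intervals.

\emph{Step 5: the speed at regular levels.} Over an open interval of regular values, the barriers form families $K_c=(p(c),q(c))$, where $p,q$ are $C^1$ with nonzero derivatives. The function $E(K_c)$ is continuous in $c$. By \eqref{eq:transversal} and the implicit function theorem, so is $T(K_c)$.

Take $c'<c$ in this interval, and put $t=T(K_c)$ and $t'=T(K_{c'})$. The crossing of $K_{c'}$ extends that of $K_c$ by a time $h_-$ on the left and a time $h_+$ on the right. Let $\Delta_\pm$ be the rises of $\lambda$ over these extensions. Step 4 and the modulus give
\[
\Delta_-+\Delta_+=\omega(t')-\omega(t),\qquad\Delta_\pm\le\omega(t+h_\pm)-\omega(t).
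\]
Subtracting yields $\Delta_\pm\ge\omega(t')-\omega(t'-h_\pm)$. Therefore $\omega'(t')\le\Delta_\pm/h_\pm\le\omega'(t)$. Since $c'\le g(y)\le c$ on the extensions, \eqref{eq:comoving} shows that both
\[
\frac{p(c)-p(c')}{h_-}\qquad\text{and}\qquad\frac{q(c')-q(c)}{h_+}
\]
lie between $\omega'(t')-c$ and $\omega'(t)-c'$. Let $c$ and $c'$ approach each other. We find that, off a finite set, $\tau$ has the continuous density
\begin{equation}\label{eq:density}
\frac{1}{\omega'(T(J[y]))-g(y)} .
\end{equation}
This proves (a) on $W$.

\emph{Step 6: the rests.} Each point of the finite exceptional set lies in a component $H$ of $\{y\in(a,\beta):g(y)\ge c\}$, where $c$ is the value of $g$ at that point. Since valleys have distinct heights, $H$ is a point, the closure of one barrier, or the closure of two barriers that meet at a valley. Let $K^1,\dots,K^m$, with $m\le2$, be these barriers.

For $s<c$ let $H_s\supset H$ be the barrier with base $s$. As $s\uparrow c$ we have $H_s\downarrow H$ and $E(H_s)\to\sum E(K^i)$. By \eqref{eq:occupation}, $T(H_s)\downarrow\tau(H)$. Passing to the limit in Lemma \ref{lem:theta}(b), we see that $e_c(\tau(H))=\sum E(K^i)$ and that $e_c$ is nondecreasing on $[0,\tau(H)]$. By strict concavity it is strictly increasing there. Thus
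\[
\tau(H)=\Theta_c\Bigl(\sum_iE(K^i)\Bigr).
\]
If $m\le1$, this says that $\tau(H)=\sum\tau(K^i)$. So the points of $H$ where $g=c$ carry no mass.

If $m=2$, let $v$ be the valley, and put $\theta=\tau(\{v\})$ and $t_i=T(K^i)$. From the start of the first crossing to the end of the second, $\lambda$ rises by $\omega(t_1)+c\theta+\omega(t_2)$. This is at most $\omega(t_1+\theta+t_2)$, which forces $\theta>0$ by strict concavity. The same inequality says that $e_c(t_1+\theta+t_2)\ge E(K^1)+E(K^2)$, so $t_1+\theta+t_2\ge\tau(H)$. Hence the ends of $H$ carry no mass, and $\theta=\theta_v$. This proves (b) on $W$.

Finally, $\tau$ has infinite total mass by Step 2. The density \eqref{eq:density} is the same at the two ends of $J_c$, and by hyperbolicity these ends move at comparable rates as $c\downarrow0$. So $\tau$ has infinite mass near both $a$ and $\beta$, and $W=\mathbb R$. We have determined $\tau$ completely. It determines the nondecreasing path $y$ up to time translation, and \eqref{eq:comoving} then determines $\lambda$ up to a constant.
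\end{proof}

\subsection{Fields with One Hump}

Suppose that $g$ is strictly increasing and then strictly decreasing on $[a,\beta]$. Then each $c\in(0,\mu)$ is the base of exactly one barrier $J_c$. The width $\ell(c)=|J_c|$ extends to a decreasing homeomorphism $[0,\mu]\to[0,R]$. Its inverse $G$ is the decreasing rearrangement of $g$. It is Lipschitz, because $\ell(c')-\ell(c)\ge2(c-c')/k$ for $c'<c$, where $k$ is a Lipschitz constant for $g$ on $[a,\beta]$. Extend $G$ by constants to $\mathbb R$.

In this case it is enough to force the rearranged field by the modulus itself.

\begin{theorem}[One Hump Version]\label{thm:hump}
In the setting of Theorem \ref{thm:main}, assume that $g$ is strictly increasing and then strictly decreasing on $[a,\beta]$. Let $\xi$ solve
\[
\dot\xi=-G(\xi+\omega(t)),\qquad\xi(0)=0,
\]
and put $z=\xi+\omega$. Then $\omega$ permits tipping if and only if $\sup_{t\ge0}z(t)\ge R$.
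\end{theorem}

\begin{proof}
Suppose $\sup z\ge R$, and let $S(c)$ be the first time at which $z=\ell(c)$. For $t<S(s)$ we have $G(z(t))>s$. Hence
\[
e_c(S(c))=\ell(c)+\int_0^{S(c)}\bigl(G(z(t))-c\bigr)\,dt\ge\ell(c)+\int_c^\mu S(s)\,ds .
\]
So $S$ is a supersolution, and $\omega$ permits tipping.

Conversely, suppose that $T(c)=T(J_c)$ is finite for all $c$. It is nonincreasing by Lemma \ref{lem:super}. Put
\[
\sigma(t)=|\{s\in(0,\mu):T(s)>t\}|,\qquad\zeta(t)=\omega(t)-\int_0^t\sigma .
\]
Since $\int_0^{T(c)}\sigma=cT(c)+\int_c^\mu T$, equation \eqref{eq:volterra} gives $\zeta(T(c))=\ell(c)$.

If $c<\sigma(t)$, then $T(c)>t$, so $\omega'(t)\ge c$ by Lemma \ref{lem:theta}(b) wherever the derivative exists. Thus $\zeta$ is nondecreasing. If $\sigma(t)<c<\mu$, then $T(c)\le t$, so $\zeta(t)\ge\ell(c)$ and $G(\zeta(t))\le c$. Thus $G(\zeta)\le\sigma$. It follows that $\zeta-\omega$ is a subsolution of the equation for $\xi$. Scalar comparison gives $z\ge\zeta$, and $\sup\zeta\ge R$.
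\end{proof}

\begin{remark}
Expanding \eqref{eq:mc} in powers of $1/M$ gives all the integrals $\int_a^\beta g^n\,dy$, and these determine $G$. So among fields with one hump, the function $m_c$ determines which moduli permit tipping. Example \ref{ex:corr} shows that this fails once several humps are allowed.
\end{remark}

We can now complete Example \ref{ex:quad}. The explicit solvability of the linear equation below is due to Ishkhanyan \cite{I}.

\begin{proposition}\label{prop:quad}
For $f(x)=x^2-1$, the modulus $C\sqrt t$ permits tipping if and only if $C\ge4\sqrt{2\nu}$, where $\nu$ is the least positive root of \eqref{eq:weber}.
\end{proposition}

\begin{proof}
Here $R=2$ and $G(z)=1-z^2/4$ on $[0,2]$. Take $C=C_*$. By Step 2 in the proof of Theorem \ref{thm:unique}, $T$ is unbounded. The first half of the proof of Theorem \ref{thm:hump} then shows that $z$ never reaches $2$. The second half shows that $z\ge0$ and $z\to2$.

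Put $w(s)=z(2s)/2$ and $\kappa_*=C_*/(2\sqrt2)$, so that $w'=w^2-1+\kappa_*s^{-1/2}$. Then $\psi=\exp(-\int_0^sw)$ is a positive, exponentially decaying solution of
\begin{equation}\label{eq:schrodinger}
-\psi''-\kappa s^{-1/2}\psi=-\psi,\qquad\psi'(0)=0,
\end{equation}
with $\kappa=\kappa_*$. Being positive, it is the Neumann ground state on the half line. No smaller $\kappa$ admits a nonzero square integrable solution of \eqref{eq:schrodinger}, since that solution would have Rayleigh quotient below $-1$ at $\kappa_*$.

Write $\kappa=2\sqrt\nu$ and $r=2\sqrt s-2\sqrt\nu$. The standard recurrences \cite[Chapter 16]{WW}
\[
D_\nu'(r)=-\tfrac r2D_\nu(r)+\nu D_{\nu-1}(r),\qquad D_{\nu-1}'(r)=\tfrac r2D_{\nu-1}(r)-D_\nu(r)
\]
show that $\psi=D_\nu(r)+\sqrt\nu\,D_{\nu-1}(r)$ solves the differential equation in \eqref{eq:schrodinger}, with
\[
\frac{d\psi}{ds}=\sqrt\nu\,D_{\nu-1}(r)-D_\nu(r).
\]
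Since $D_\nu(r)\sim r^\nu e^{-r^2/4}$ as $r\to\infty$, this is the square integrable solution, which is unique up to a factor. The condition $\psi'(0)=0$ is exactly \eqref{eq:weber}. Hence $\kappa_*=2\sqrt\nu$ for the least positive root $\nu$, and $C_*=4\sqrt{2\nu}$.
\end{proof}

\section{General Scalar Version}

We now allow a two-sided basin, and different bounds on the rises and falls of the forcing. Let $\omega_+$ and $\omega_-$ be moduli. If $\beta<\infty$, let $T_+$ be the least solution of \eqref{eq:volterra} for $\omega_+$ and the barriers of $|f|$ on $(a,\beta)$. If $\alpha>-\infty$, define $T_-$ in the same way from $\omega_-$ and the barriers of $|f|$ on $(\alpha,a)$.

\begin{theorem}[General Scalar Version]\label{thm:general}
Let $f$ be $C^2$, with a hyperbolic attracting rest point $a$ whose basin $(\alpha,\beta)$ is bounded by one or two hyperbolic rest points. Let $\omega_\pm$ be concave moduli. Some forcing with
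\[
-\omega_-(t-s)\le\lambda(t)-\lambda(s)\le\omega_+(t-s)\qquad\text{for all }s<t
\]
induces tipping if and only if at least one of the following holds:
\begin{itemize}
\item $\beta<\infty$ and $T_+$ is finite on every barrier in $(a,\beta)$;
\item $\alpha>-\infty$ and $T_-$ is finite on every barrier in $(\alpha,a)$.
\end{itemize}
In that case the forcing may be chosen monotone.

If $\omega_+=\omega_-=C\omega$ with $\omega$ sublinear, tipping is possible if and only if $C\ge\min\{C_+,C_-\}$. Here $C_\pm$ are the thresholds of Theorem \ref{thm:main}(c) for the two sides, with the value $\infty$ for an unbounded side.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} involves $f$ only on $[a,\beta]$. The substitution $(y,\lambda)\mapsto(-y,-\lambda)$ replaces $f(y)$ by $-f(-y)$. It exchanges the two sides of the basin and the two moduli, so the same arguments apply on $[\alpha,a]$.

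A tipping trajectory crosses, in the outward direction, every barrier on at least one bounded side. Lemma \ref{lem:lower} needs a bound only on the increments of $\lambda$ in that direction. So the corresponding $T_\pm$ is finite.

Conversely, if $T_+$ is finite, Lemma \ref{lem:build} gives a tipping forcing with modulus $\omega_+$. It is nondecreasing, so the bound on falls holds automatically. The case of $T_-$ follows by reflection. The last assertion is Theorem \ref{thm:main}(c) applied to each side.
\end{proof}

\begin{remark}
Concavity is used in an essential way in Lemma \ref{lem:glue}, and we do not claim an exact criterion without it. If $\omega$ is subadditive instead of concave, its least concave majorant $\bar\omega$ satisfies $\frac12\bar\omega\le\omega\le\bar\omega$ by Stechkin's lemma \cite{K}. For sublinear $\omega$, Theorem \ref{thm:general} then locates the threshold within a factor of two.
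\end{remark}

\begin{thebibliography}{99}

\bibitem{APW} P. Ashwin, C. Perryman and S. Wieczorek, \emph{Parameter shifts for nonautonomous systems in low dimension: bifurcation- and rate-induced tipping}, Nonlinearity \textbf{30} (2017), 2185--2210.

\bibitem{AWVC} P. Ashwin, S. Wieczorek, R. Vitolo and P. Cox, \emph{Tipping points in open systems: bifurcation, noise-induced and rate-dependent examples in the climate system}, Phil. Trans. R. Soc. A \textbf{370} (2012), 1166--1184.

\bibitem{B1} S. K. Bagdasarov, \emph{Maximization of functionals in $H^\omega[a,b]$}, Sb. Math. \textbf{189} (1998), 159--226.

\bibitem{B2} S. K. Bagdasarov, \emph{Extremal functions of integral functionals in $H^\omega[a,b]$}, Izv. Math. \textbf{63} (1999), 425--480.

\bibitem{BL} C. Beekmann and K. Lux-Gottschalk, \emph{Optimal control of nonautonomous saddle node bifurcations}, arXiv:2607.10217 (2026).

\bibitem{I} A. M. Ishkhanyan, \emph{Exact solution of the Schr\"odinger equation for the inverse square root potential $V_0/\sqrt x$}, EPL \textbf{112} (2015), 10006; arXiv:1509.00019.

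\bibitem{K} N. P. Korneichuk, \emph{Exact Constants in Approximation Theory}, Cambridge University Press, 1991.

\bibitem{LNOR} I. P. Longo, C. N\'u\~nez, R. Obaya and M. Rasmussen, \emph{Rate-induced tipping and saddle-node bifurcation for quadratic differential equations with nonautonomous asymptotic dynamics}, SIAM J. Appl. Dyn. Syst. \textbf{20} (2021), 500--540.

\bibitem{RKS} P. Ritchie, \"O. Karabacak and J. Sieber, \emph{Inverse-square law between time and amplitude for crossing tipping thresholds}, Proc. R. Soc. A \textbf{475} (2019), 20180504.

\bibitem{WW} E. T. Whittaker and G. N. Watson, \emph{A Course of Modern Analysis}, 4th ed., Cambridge University Press, 1927.

\bibitem{WXA} S. Wieczorek, C. Xie and P. Ashwin, \emph{Rate-induced tipping: thresholds, edge states and connecting orbits}, Nonlinearity \textbf{36} (2023), 3238--3293.

\bibitem{Ze} M. I. Zelikin, \emph{Optimal problems on H\"older function spaces}, J. Math. Sci. (N.Y.) \textbf{121} (2004), 2265--2280.

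\bibitem{Z} G. Z. Zhang, \emph{An application of optimal control theory to R-tipping}, arXiv:2312.10906 (2023).

\end{thebibliography}

\end{document}
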